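\documentclass[11pt,letterpaper]{article}
\usepackage{amsmath,amssymb,enumerate,indentfirst}

\newtheorem{assumption}{Assumption}
\newtheorem{problem}{Problem}
\newtheorem{theorem}{Theorem}
\newtheorem{fact}{Fact}
\newcommand{\qed}{\hfill$\Box$}

\title{\bf A short proof that optimal activation of an unbranched metabolic pathway is sequential}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper concerns the activation of an unbranched metabolic pathway from rest, with a bound on the total enzyme and a cost that combines time and enzyme usage. The reactions are irreversible, with rates linear in the enzyme and strictly increasing in the substrate. A theorem of Oyarz\'un, Ingalls, Middleton and Kalamatianos states that the optimal input gives all the enzyme to one reaction at a time, in pathway order. We prove this from a mass balance and one change of variables, with no use of optimal control theory. The same argument shows that an optimum exists and that its final state determines its switching times. The original statement also calls the optimum unique. If this is taken to include the switching times, it is false in general. We prove it for almost every choice of cost weights, and for every choice under Mass Action, Michaelis--Menten and Hill kinetics.
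\end{abstract}

\section{Introduction}

A cell that switches on a metabolic pathway has to share a limited amount of protein among several reactions. Measurements in amino acid biosynthesis show that enzymes can be expressed in the order in which they act \cite{zaslaver}, and it is natural to ask whether an optimality principle accounts for this order.

Early answers were given for particular kinetics or pathway lengths \cite{klipp,zaslaver,oik07}. Oyarz\'un, Ingalls, Middleton and Kalamatianos \cite[Theorem~1]{oimk08} obtained the sequential pattern for any length and any increasing kinetics; see also the later accounts \cite{oimk09,thesis}. Related timing problems have been treated with Pontryagin's Minimum Principle (PMP) \cite{bartl} and by numerical optimization \cite{hijas}. The proof in \cite{oimk08} also rests on the PMP. It starts from an optimal input and a finite partition of time on whose intervals the set of active enzymes is constant. It then differentiates the switching functions along the co-state equations and excludes the wrong switches by induction. We know of no earlier proof that avoids the PMP.

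Here we prove the theorem by bounding the enzyme usage of each reaction separately. An enzyme works fastest when all the material it will ever receive has already arrived. Integrating this inequality gives a lower bound on its usage, and the sequential input meets the bounds of all the reactions at once. Under the hypotheses of \cite{oimk08} this yields: (a) the sequential form of every optimal input; (b) the existence of an optimal input; (c) a formula for the switching times in terms of the final state. The whole argument is in Appendix~\ref{app:main}.

One word in the original statement needs care. The solution is there called unique, while the proof determines the activation pattern and does not address the switching times. The pattern is always unique, and so is the optimal input with a given final state. However, we show by an example that several final states can be optimal, so literal uniqueness cannot be proved under the stated hypotheses. We establish it for almost all cost weights, and for all weights in a class of kinetics that contains the three families named in \cite{oimk08}. These complements are in Appendix~\ref{app:unique} and are not used in the main proof.

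Some of the ideas have precedents. Replacing time by a state variable in the cost integral is a classical device for problems linear in the control, as in Miele's method \cite{miele}. The use of geometric means in Appendix~\ref{app:unique} comes from geometric programming \cite{dpz}, and Liebermeister and Noor \cite{ln} proved the corresponding convexity of steady state enzyme cost in logarithmic concentrations. Generic uniqueness is obtained by the standard envelope argument.

\section{Preliminaries}

Our main tool is integration by substitution. Let $v\geq0$ be bounded and measurable on $[0,t_f)$, let $r(t)=\int_t^{t_f}v(s)\,ds$, and let $\varphi$ be continuous on $[0,\infty)$. Since $\dot r=-v$ almost everywhere (a.e.) and $r(t_f)=0$,
\begin{align}
\int_0^{t_f}\varphi(r(t))\,v(t)\,dt=\int_0^{r(0)}\varphi(s)\,ds.\label{eq:subst}
\end{align}
For Theorem~\ref{thm:unique}(b) only, we also use that a finite concave function on an open convex subset of $\mathbb{R}^d$ is differentiable a.e.\ \cite[Theorem~25.5]{rock}.

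\section{Problem formulation}

\subsection{General setup}

The model is that of \cite{oimk08}. A substrate held at a constant concentration $x_0>0$ feeds the chain
\[
x_0\xrightarrow{\ v_0\ }x_1\xrightarrow{\ v_1\ }\cdots\xrightarrow{\ v_{n-1}\ }x_n\xrightarrow{\ v_n\ }
\]
with $n\geq1$. Reaction $i$ has rate $v_i$, and its enzyme has concentration $u_i$.

\begin{assumption}\label{ass}
For $i=0,\ldots,n$ we have $v_i=w_i(x_i)u_i$, where $w_i$ is continuous and strictly increasing on $[0,\infty)$ and $w_i(0)=0$.
\end{assumption}

This is slightly weaker than the setting of \cite{oimk08}, where $w_i$ is continuously differentiable with $w_i'>0$ on $(0,\infty)$. The state $x=(x_1,\ldots,x_n)$ obeys
\begin{align}
\dot x_i=v_{i-1}-v_i,\qquad x_i(0)=0,\qquad i=1,\ldots,n.\label{eq:ode}
\end{align}
An \emph{input} is a piecewise continuous function $u=(u_0,\ldots,u_n)$ on a finite interval $[0,t_f)$ such that
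\begin{align}
u_i(t)\geq0,\qquad \sum_{i=0}^n u_i(t)\leq E_T,\label{eq:budget}
\end{align}
where $E_T>0$ is given. Inputs that agree a.e.\ are identified, and the proofs apply equally to measurable inputs. Each input has exactly one trajectory, which is nonnegative. Indeed, the equations \eqref{eq:ode} can be solved one after another, and the $i$th right-hand side is continuous and nonincreasing in $x_i$ and nonnegative at $x_i=0$.

\subsection{Optimal control problem}

The pathway must reach a state $\xi$ at which it can sustain a prescribed flux $V>0$. The enzyme levels needed for this flux satisfy \eqref{eq:budget} exactly when $\xi$ lies in
\begin{align}
\mathcal S=\left\{\xi\in(0,\infty)^n:\ \frac{V}{w_0(x_0)}+\sum_{i=1}^n\frac{V}{w_i(\xi_i)}\leq E_T\right\}.\label{eq:S}
\end{align}
As in \cite{oimk08}, the flux $V$ is assumed feasible, that is, $\mathcal S\neq\emptyset$.

\begin{problem}\label{prob}
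Given weights $\alpha\in[0,\infty)^{n+1}$, minimize
\[
\mathcal J(u)=\int_0^{t_f}\left(1+\alpha^Tu(t)\right)dt
\]
over all $t_f>0$ and all inputs $u$ with $x(t_f)\in\mathcal S$.
\end{problem}

\section{Properties of the optimal solution}

For a final state $\xi\in(0,\infty)^n$, let $m_i=\xi_{i+1}+\cdots+\xi_n$ be the amount of material downstream of reaction $i$, with $m_n=0$. Define
\begin{align}
\tau_0(\xi)=\frac{m_0}{w_0(x_0)},\qquad
\tau_i(\xi)=\int_0^{m_i}\frac{ds}{w_i(\xi_i+s)},\quad i=1,\ldots,n,\label{eq:tau}
\end{align}
so that $\tau_0,\ldots,\tau_{n-1}>0$ and $\tau_n=0$. Put
\[
F(\xi)=\sum_{i=0}^n c_i\,\tau_i(\xi),\qquad c_i=\alpha_i+\frac1{E_T}>0.
\]

\begin{theorem}\label{thm:main}
Under Assumption~\ref{ass}, and for feasible $V$, Problem~\ref{prob} has a solution. For every solution $u^*$ there are times $0=t_{-1}<t_0<\cdots<t_{n-1}=t_f$ such that, with $T_i=[t_{i-1},t_i)$,
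\begin{align}
u_i^*(t)=\begin{cases}E_T,&t\in T_i,\\ 0,&t\notin T_i,\end{cases}
\quad i=0,\ldots,n-1,\qquad u_n^*=0.\label{eq:seq}
\end{align}
More precisely, the final states of the solutions are the minimizers of $F$ on $\mathcal S$. Exactly one solution ends at each minimizer $\xi$, and it has
\begin{align}
t_i-t_{i-1}=\tau_i(\xi)/E_T,\qquad i=0,\ldots,n-1.\label{eq:times}
\end{align}
\end{theorem}

The proof is given in Appendix~\ref{app:main}. It shows that $\tau_i(\xi)$ is the least usage $\int u_i\,dt$ of enzyme $i$ with which $\xi$ can be reached. A single input attains all these minima, so once $\xi$ is fixed there is no trade-off among the enzymes, or between enzyme and time. This explains why the weights $\alpha$ can affect the choice of final state but never the order of activation.

By Theorem~\ref{thm:main}, the switching times are unique exactly when $F$ has a single minimizer on $\mathcal S$. The next result, proved in Appendix~\ref{app:unique}, addresses this question.

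\begin{theorem}\label{thm:unique}
Let Assumption~\ref{ass} hold and let $V$ be feasible.
\begin{enumerate}[(a)]
\item If $\ln w_i(e^y)$ is concave in $y$ for $i=1,\ldots,n$, then Problem~\ref{prob} has exactly one solution for every $\alpha$.
\item For any fixed kinetics, $x_0$, $E_T$ and $V$, Problem~\ref{prob} has exactly one solution for Lebesgue almost every $\alpha$.
\item There is an instance with $n=2$, and with all $w_i$ continuously differentiable and $w_i'>0$, that has infinitely many solutions.
\end{enumerate}
\end{theorem}

For Mass Action kinetics, $w(s)=ks$, the function $\ln w(e^y)$ is affine. For Hill kinetics, $w(s)=ks^h/(K^h+s^h)$, it equals $\ln k-\ln(1+K^he^{-hy})$, which is concave. Michaelis--Menten kinetics is the case $h=1$. Thus (a) covers every pathway built from these rate laws, in any combination.

\section{About feedback inhibition}

An extension in which a downstream metabolite inhibits the first reaction is also discussed in \cite{oimk08}. Suppose that $v_0=w_0(x_0,x_k)u_0$ with $2\leq k\leq n$, that $w_0$ is positive and nonincreasing in $x_k$, and that all rate laws are continuously differentiable. Replace $w_0(x_0)$ by $w_0(x_0,\xi_k)$ in \eqref{eq:S} and by $w_0(x_0,0)$ in \eqref{eq:tau}. If $\mathcal S\neq\emptyset$, then Theorem~\ref{thm:main} holds with the same proof. Indeed, $\mathcal S$ is still closed, and the proof uses only three properties of reaction $0$: that $v_0\leq w_0(x_0,0)u_0$; that equality holds for the sequential input, which has $x_k=0$ on $T_0$; and that $v_0=0$ forces $u_0=0$.

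\section{Concluding remarks}

Sequential activation follows from conservation of mass and the monotonicity of the rate laws, which reduce Problem~\ref{prob} to the minimization of an explicit function of the final state. The argument relies on irreversibility and on enzyme levels that can change instantly. We make no claim about reversible reactions or about models with enzyme production dynamics.

\appendix

\section{Proof of Theorem \ref{thm:main}}\label{app:main}

We first solve the problem with the final state held fixed.

\begin{fact}\label{fact}
Every input with final state $\xi\in(0,\infty)^n$ has $\mathcal J\geq F(\xi)$. Exactly one such input attains equality, namely the one given by \eqref{eq:seq} and \eqref{eq:times}.
\end{fact}

\subsubsection*{Proof:}

\emph{The bound.} Let $r_i(t)=\int_t^{t_f}v_i(s)\,ds\geq0$ be the amount that has yet to pass through reaction $i$ at time $t$. Integrating \eqref{eq:ode} from $t$ to $t_f$ gives
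\begin{align}
x_i(t)+r_{i-1}(t)=\xi_i+r_i(t),\qquad i=1,\ldots,n.\label{eq:balance}
\end{align}
Hence $x_i\leq\xi_i+r_i$ at all times. Taking $t=0$ also gives $r_i(0)=m_i+r_n(0)\geq m_i$ for $i=0,\ldots,n$. As $w_i$ is increasing, \eqref{eq:subst} yields, for $i\geq1$,
\begin{align}
\int_0^{t_f}u_i\,dt\ \geq\ \int_0^{t_f}\frac{w_i(x_i)\,u_i}{w_i(\xi_i+r_i)}\,dt
\ =\ \int_0^{r_i(0)}\frac{ds}{w_i(\xi_i+s)}\ \geq\ \tau_i.\label{eq:key}
\end{align}
For $i=0$ we have directly $\int_0^{t_f}u_0\,dt=r_0(0)/w_0(x_0)\geq\tau_0$. Since $1\geq\sum_iu_i/E_T$,
\begin{align}
\mathcal J(u)\ \geq\ \sum_{i=0}^nc_i\int_0^{t_f}u_i\,dt\ \geq\ F(\xi).\label{eq:bound}
\end{align}

\emph{The sequential input attains it.} Apply \eqref{eq:seq} with the times \eqref{eq:times}. During $T_0$, $x_1$ rises to $m_0=\xi_1+m_1$. During each later $T_i$ we have $\dot x_i=-E_Tw_i(x_i)=-\dot x_{i+1}$, and the other metabolites are constant. By separation of variables, $\tau_i/E_T$ is the time in which $x_i$ falls from $\xi_i+m_i$ to $\xi_i$. Meanwhile $x_{i+1}$ rises from $0$ to $m_i=\xi_{i+1}+m_{i+1}$. So the final state is $\xi$, and the cost is $\sum_i(1+\alpha_iE_T)\tau_i/E_T=F(\xi)$.

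\medskip
\emph{No other input does.} Equality throughout \eqref{eq:bound} forces $\sum_iu_i=E_T$ a.e.\ and $\int_0^{t_f}u_i\,dt=\tau_i$ for every $i$. In particular $u_n=0$ a.e. It also forces equality in \eqref{eq:key}, so that for $i\geq1$
\begin{align}
v_i=w_i(x_i)\,u_i=w_i(\xi_i+r_i)\,u_i\quad\text{a.e.}\label{eq:equal}
\end{align}
Let $t_i$ be the first zero of $r_i$, and let $t_{-1}=0$. Before $t_{i-1}$, \eqref{eq:balance} gives $x_i<\xi_i+r_i$, so $u_i=0$ a.e.\ by \eqref{eq:equal}. After $t_i$ we have $v_i=0$ a.e., so again $u_i=0$ a.e., by \eqref{eq:equal} if $i\geq1$ and by $v_0=w_0(x_0)u_0$ if $i=0$.

Thus $u_i$ vanishes a.e.\ outside $T_i=[t_{i-1},t_i)$. For $i<n$ its integral $\tau_i$ is positive, so $t_{i-1}<t_i$, and $T_0,\ldots,T_{n-1}$ are disjoint. Now $\sum_iu_i=E_T$ gives \eqref{eq:seq} and $t_{n-1}=t_f$, and $\int_0^{t_f}u_i\,dt=\tau_i$ gives \eqref{eq:times}. \qed

\bigskip
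By Fact~\ref{fact}, it only remains to show that $F$ attains its minimum on the nonempty set $\mathcal S$. On $\mathcal S$ we have $w_i(\xi_i)\geq V/E_T$, which keeps each $\xi_i$ away from $0$, so $\mathcal S$ is closed in $\mathbb R^n$. The function $F$ is continuous and satisfies $F(\xi)\geq c_0(\xi_1+\cdots+\xi_n)/w_0(x_0)$. Its sublevel sets in $\mathcal S$ are therefore compact, and the minimum is attained. \qed

\section{Proof of Theorem \ref{thm:unique}}\label{app:unique}

(a) Let $\xi$ and $\xi'$ minimize $F$ on $\mathcal S$. In this part, primes indicate the state to which a quantity belongs. The numbers $m_i''=\sqrt{m_im_i'}$ decrease strictly to $m_n''=0$, so they belong to the state with coordinates $\xi_i''=m_{i-1}''-m_i''>0$. For $i\geq1$ and $0\leq\theta\leq1$ put $s_i(\theta)=m_{i-1}-\theta m_i>0$. Then
\[
\xi_i=s_i(1),\qquad \tau_i=\int_0^1\frac{m_i\,d\theta}{w_i(s_i(\theta))},
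\]
and expanding the products gives
\[
(s_i'')^2-s_is_i'=\theta\left(\sqrt{m_{i-1}m_i'}-\sqrt{m_{i-1}'m_i}\right)^2\geq0.
\]
By monotonicity and the concavity hypothesis,
\begin{align}
\frac1{w_i(s_i'')}\leq\frac1{w_i\big(\sqrt{s_is_i'}\big)}\leq\frac1{\sqrt{w_i(s_i)\,w_i(s_i')}}.\label{eq:gm}
\end{align}
Taking $\theta=1$ and bounding the geometric mean by the arithmetic mean shows that $\xi''\in\mathcal S$. Multiplying \eqref{eq:gm} by $m_i''$ and integrating, we get $\tau_i''\leq\sqrt{\tau_i\tau_i'}$ from the Cauchy--Schwarz inequality. For $i=0$ this holds with equality. Hence
\[
F(\xi'')\leq\sum_{i=0}^nc_i\sqrt{\tau_i\tau_i'}\leq\frac{F(\xi)+F(\xi')}2=\min_{\mathcal S}F.
\]
The second inequality must be an equality, so $\tau_i=\tau_i'$ for all $i$. By \eqref{eq:times}, the two solutions coincide.

\medskip
(b) Write $F_\alpha$ to display the weights; $\mathcal S$ does not depend on them. The optimal cost $\Phi(\alpha)=\min_{\mathcal S}F_\alpha$ is a minimum of affine functions of $\alpha$. It is thus concave, and differentiable at almost every $\alpha\in(0,\infty)^{n+1}$. Let $\xi$ be a minimizer for such an $\alpha$. The function $\beta\mapsto F_\beta(\xi)-\Phi(\beta)$ is nonnegative and vanishes at $\beta=\alpha$, so its gradient there is zero. Hence $(\tau_0(\xi),\ldots,\tau_n(\xi))=\nabla\Phi(\alpha)$, and by \eqref{eq:times} all solutions coincide.

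\medskip
(c) We choose $w_2$ so that the boundary of $\mathcal S$ contains an arc of a level curve of $F$. Take $n=2$, $E_T=x_0=1$, $V=1/2$, $\alpha=0$ and $w_0(s)=w_1(s)=s$. Then
\[
F(\xi)=\xi_1+\xi_2+\ln\left(1+\frac{\xi_2}{\xi_1}\right),\qquad
\mathcal S:\quad\frac1{\xi_1}+\frac1{w_2(\xi_2)}\leq1.
\]
This expression for $F$ does not involve $w_2$, and both its partial derivatives are positive for $\xi_1\geq1$, $\xi_2\geq0$. For $0\leq y\leq2$ we have $F(1,y)\leq3+\ln3<5\leq F(5,y)$. So $F(g(y),y)=5$ defines a smooth function $g:[0,2]\to(1,5]$ with $g'<0$. Define $W$ by $1/g+1/W=1$, so that $W>0$ and $W'>0$, and set
\[
w_2(y)=\begin{cases}
4y(1-y)\,W(y),&0\leq y\leq1/2,\\
W(y),&1/2\leq y\leq1,\\
W(2-1/y),&y\geq1.
\end{cases}
\]
This function is continuously differentiable, with $w_2(0)=0$, $w_2'>0$ and $w_2(y)\leq W(\min\{y,2\})$.

If $\xi\in\mathcal S$ and $z=\min\{\xi_2,2\}$, then $1/\xi_1\leq1-1/W(z)=1/g(z)$. Thus $\xi_1\geq g(z)$ and $F(\xi)\geq F(g(z),z)=5$. On the other hand, every point $(g(y),y)$ with $1/2\leq y\leq1$ lies in $\mathcal S$ and has $F=5$. By Theorem~\ref{thm:main}, these points are the final states of infinitely many different solutions. \qed

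\end{document}
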